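\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\title{Exact Observability of Linear Discrete-Time Stochastic Systems under Predictable Switching: Ackermannian Horizons for Finitely Supported Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear discrete-time systems with scalar i.i.d.\ multiplicative noise whose coefficients are selected from $q$ given modes by a schedule that may depend on the past noise. If $\K^\infty$-exact observability holds for all such schedules, then $\K^N$-exact observability holds with a common finite $N$. We ask how large the least such $N$ can be. For noise with infinite support, access to the past noise makes no difference, and $N$ is bounded by an elementary function of $q$ in each fixed state dimension $n$. For each fixed finitely supported noise law and each fixed $n\ge4$, the worst $N$ is $A_{n-1}(\Theta(q))$, where $A_d$ is the $d$th function of the Ackermann hierarchy and $A_3$ is the tower of exponentials. If the finite support is rational, deciding the property is complete for the fast-growing class $\mathbf F_{n-1}$ for each $n\ge4$, and Ackermann-complete when $n$ is part of the input. These lower bounds hold for scalar-output systems that are $\K^{n-1}$-exactly observable under every deterministic schedule.
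\end{abstract}

\section{Introduction}

An observable time-invariant linear system with $n$ states reveals every nonzero state within $n$ outputs. The corresponding notion for systems with multiplicative noise is exact observability: only the zero state produces an output that vanishes almost surely. It was studied for It\^o systems in \cite{ZC} and for discrete time-invariant systems in \cite{LWZD}. The related exact detectability was treated for time-varying systems with Markov jumps in \cite{DCPA}.

For discrete time-varying systems, Zhang, Zheng and Chen \cite{ZZC} distinguished $\K^\infty$-exact observability, which uses the entire future output, from $\K^N$-exact observability, which uses $N+1$ consecutive outputs. The two notions differ for general coefficient sequences. In their definitions the state may depend on the past noise, while the coefficients may not. Their Gramian criterion therefore involves only the first two moments of the noise.

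It is natural to let the coefficients depend on the past noise as well, as happens under any state-dependent switching rule. This leads to the following question.

\begin{quote}
Suppose that the coefficients are chosen from a finite set, using the past noise, and that $\K^\infty$-exact observability holds however they are chosen. Does $\K^N$-exact observability follow, and how large must $N$ be?
\end{quote}

Without noise, this is the problem of pathwise observability of switched systems. Babaali and Egerstedt \cite{BE} proved that it is decidable by bounding $N$ recursively in terms of the dimension and the number of modes. Systems with data losses were treated in \cite{JKH}. We know of no earlier work on the horizon when the switching reacts to the noise. The closest complexity result known to us is the Ackermann-completeness of the zeroness problem for polynomial automata \cite{BDSW}, which uses nonlinear updates and unbounded dimension.

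The answer depends on the support of the noise. Firstly, if the support is infinite, as for Gaussian noise, then predictable and deterministic schedules give the same horizon. In fixed dimension this horizon is elementary in the number $q$ of modes (Proposition~\ref{prop:inf}).

Secondly, suppose that the noise takes $s$ values, where $2\le s<\infty$. For $n\ge4$ and $q\ge8sn$, the largest finite horizon $N_\mu(n,q)$ satisfies
\begin{equation}\label{eq:main}
A_{n-1}\Bigl(\Bigl\lfloor\frac q{8sn}\Bigr\rfloor\Bigr)\le N_\mu(n,q)\le A_{n-1}\bigl((s+2)(q+1)\bigr)
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). With coin-flip noise, four states thus suffice for a tower of exponentials of height proportional to $q$. Each further state adds exactly one level of the Ackermann hierarchy. The systems giving the lower bound have horizon at most $n-1$ once the coin is replaced by a Gaussian variable with the same mean and variance.

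Thirdly, for finite rational support and each $n\ge4$, the decision problem in dimension $n$ is complete for the class $\mathbf F_{n-1}$ of \cite{Sch} (Theorem~\ref{thm:complete}).

Several ideas come from elsewhere. The upper bound counts the components of a descending chain by dimension, as in \cite{NY}, and estimates its length in the manner of \cite{FFSS}. The lower bound computes the inverse of a fast-growing function, a device used for lossy counter machines in \cite{Schn}. Letting one player challenge the other's claim about a counter is standard in counter games; see \cite{ABO}. The main new step is Lemma~\ref{lem:real}. It realizes a game with $r$ registers by a linear stochastic system with only $r+2$ states, and it controls all initial states of that system, including those that encode no position of the game. This economy makes the two levels in (\ref{eq:main}) agree.

Section~\ref{sec:crit} gives the definitions and a geometric criterion. Section~\ref{sec:hor} proves (\ref{eq:main}), and Section~\ref{sec:cx} treats the decision problem. Sections~\ref{sec:com} and~\ref{sec:con} contain comments and conclusions.

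\emph{Notation:} $f^j$ is the $j$th iterate of a function $f$. $\one$ is the all-ones vector. $\mathbb D=\mathbb Z[1/2]$ is the ring of dyadic rationals. On the nonnegative integers,
\[
A_1(x)=2x,\qquad A_{d+1}(x)=A_d^{\,x}(1).
\]
Thus $A_2(x)=2^x$, and $A_3(x)$ is a tower of $x$ twos. These functions are increasing, and induction gives
\begin{equation}\label{eq:A}
A_d^{\,j}(1)\ge2^j,\qquad A_{d+1}\ge A_d,\qquad A_d(x+1)\ge2^{A_d(x)}\quad(d\ge3).
\end{equation}

\section{Exact Observability under Switching and Related Criteria}\label{sec:crit}

This section reduces exact observability to a recursion on finite unions of subspaces, and then deals with noise of infinite support.

\subsection{Schedules and Unobservable States}

A \emph{family} $\Sigma$ consists of $q$ \emph{modes} $(F_a,G_a,H_a)$, $a=1,\dots,q$, of real matrices. It defines the system
\begin{equation}\label{eq:sys}
x_{k+1}=F_{\sigma_k}x_k+G_{\sigma_k}x_kw_k,\qquad y_k=H_{\sigma_k}x_k,\qquad x_k\in\R^n.
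\end{equation}
The scalar variables $w_k$ are i.i.d.\ with law $\mu$, mean $0$ and variance $1$. The support $W$ of $\mu$ therefore has at least two points. Let $\mathcal F_k$ be generated by $w_0,\dots,w_k$, with $\mathcal F_{-1}$ trivial. The \emph{schedule} $(\sigma_k)$ is \emph{predictable} if each $\sigma_k$ is $\mathcal F_{k-1}$-measurable.

\begin{definition}\label{def:obs}
Let $0\le N\le\infty$. For a given schedule, a square integrable $\mathcal F_{k-1}$-measurable state $x_k$ is \emph{$k^N$-unobservable} if $y_{k+j}=0$ a.s.\ for all integers $0\le j\le N$. The family is \emph{$\K^N$-exactly observable} under a class of schedules if, for every schedule in the class and every $k$, each $k^N$-unobservable state is zero a.s.
\end{definition}

For a single deterministic schedule, these are the notions of \cite{ZZC}.

\begin{definition}
The \emph{horizon} $N_\mu(\Sigma)$ is the least integer $N$ for which $\Sigma$ is $\K^N$-exactly observable under predictable schedules, or $\infty$ if there is none. We write $N_\mu(n,q)$ for the supremum of the finite horizons of families with $n$ states and at most $q$ modes.
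\end{definition}

\begin{example}\label{ex:coin}
Let $x=(\xi,\eta)\in\R^2$. Take two modes with common dynamics $\xi_{k+1}=\xi_k$, $\eta_{k+1}=w_k\xi_k$, and with outputs $\eta-\xi$ and $\eta+\xi$. Under deterministic schedules the family is $\K^1$-exactly observable. If $W=\{-1,1\}$, a predictable schedule can select the output $\eta_k-w_{k-1}\xi_k$, and the initial state $(1,1)$ is never observed.
\end{example}

For $Y\subseteq\R^n$, put
\[
\Psi(Y)=\{x:\ \text{for some }a,\ H_ax=0\text{ and }(F_a+wG_a)x\in Y\text{ for all }w\in W\}.
\]
We call such a mode $a$ a \emph{witness} for $x$, and the vectors $(F_a+wG_a)x$, $w\in W$, the \emph{successors} of $x$ under $a$. Define
\[
Z_0=\R^n,\qquad Z_{t+1}=\Psi(Z_t),\qquad Z_\infty=\bigcap_tZ_t.
\]
Since $\Psi$ is monotone, the sets $Z_t$ decrease. For a subspace $V$ and a word $u=a_1\cdots a_t$, define also
\[
T_aV=\ker H_a\cap F_a^{-1}V\cap G_a^{-1}V,\qquad T_u=T_{a_1}\cdots T_{a_t},\qquad D(u)=T_u\R^n,
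\]
where inverses denote preimages. Let $D_t$ be the union of the $D(u)$ over words of length $t$, and let $D_\infty=\bigcap_tD_t$.

\begin{lemma}\label{lem:Z}
(i) If $|W|=s<\infty$ and $Z_t$ is a union of $\nu$ subspaces, then $Z_{t+1}$ is a union of at most $q\nu^s$ subspaces.

(ii) If $W$ is infinite, then $Z_t=D_t$ for all $t$.

(iii) $Z_\infty=\Psi(Z_\infty)$, and $Z_\infty$ contains every $Y$ with $Y\subseteq\Psi(Y)$.
\end{lemma}

\begin{proof}
(i) Choose a mode $a$ and, for each $w\in W$, one of the $\nu$ subspaces, say $V_w$. Then $Z_{t+1}$ is the union of the resulting subspaces $\ker H_a\cap\bigcap_w(F_a+wG_a)^{-1}V_w$.

(ii) If $F_ax+wG_ax\in D_t$ for infinitely many $w$, then two values of $w$ give points of the same $D(u)$. That subspace contains $F_ax$ and $G_ax$. Hence $\Psi(D_t)\subseteq D_{t+1}$, and the reverse inclusion is clear.

(iii) If $x\in Z_\infty$, one mode witnesses $x\in\Psi(Z_t)$ for infinitely many $t$, so it witnesses $x\in\Psi(Z_\infty)$. The remaining assertions follow from monotonicity.
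\end{proof}

In particular, each $Z_t$ is closed and invariant under scalar multiplication.

\begin{lemma}\label{lem:crit}
Let $0\le N\le\infty$. The family is $\K^N$-exactly observable under predictable schedules iff $Z_{N+1}=\{0\}$. It is so under deterministic schedules iff $D_{N+1}=\{0\}$.
\end{lemma}

\begin{proof}
We show by induction on $t$ that $y_k=\dots=y_{k+t-1}=0$ a.s.\ implies $x_k\in Z_t$ a.s. The case $t=0$ is trivial. For $t\ge1$, the induction hypothesis gives $x_{k+1}\in Z_{t-1}$ a.s. The pair $(x_k,\sigma_k)$ is independent of $w_k$. So for almost every value $(x,a)$ of this pair, $H_ax=0$ and $(F_a+wG_a)x\in Z_{t-1}$ for $\mu$-almost every $w$. Since $Z_{t-1}$ is closed, the inclusion holds for all $w\in W$, and $x\in Z_t$.

Conversely, for $x\in Z_1$ take the largest $t\le\infty$ with $x\in\Psi(Z_t)$, and let $\kappa(x)$ be the least witness. Put $\kappa=1$ outside $Z_1$. The map $\kappa$ is Borel, so $\sigma_k=\kappa(x_k)$ is predictable for deterministic $x_0$. Under this schedule, any $x_0\in Z_{N+1}$ is $0^N$-unobservable.

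For a deterministic schedule, the same induction shows that the $t$ outputs vanish a.s.\ iff $x_k\in D(\sigma_k\cdots\sigma_{k+t-1})$ a.s. Here one uses $|W|\ge2$ as in Lemma~\ref{lem:Z}(ii). The case $N=\infty$ follows from K\"onig's lemma.
\end{proof}

\begin{remark}
The proof shows that a state is hidden longest by a time-invariant state-dependent switching rule.
\end{remark}

\subsection{Noise with Infinite Support}

The next result serves as a comparison. Its bound is a pigeonhole estimate in the spirit of \cite{BE}, and we do not try to optimize it. Put $\ell_0=1$ and $\ell_{j+1}=\ell_j(q^{\ell_j}+1)$. For fixed $n$, $\ell_n$ is an elementary function of $q$.

\begin{proposition}\label{prop:inf}
Let $W$ be infinite. For every $N\le\infty$, $\K^N$-exact observability under predictable schedules is equivalent to that under deterministic schedules. If it holds for $N=\infty$, then $N_\mu(\Sigma)<\ell_n$.
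\end{proposition}

\begin{proof}
The equivalence follows from Lemmas~\ref{lem:Z} and~\ref{lem:crit}. Assume $D_\infty=\{0\}$. We claim that, for $j\le n$, every word of length $\ell_j$ has a factor (a block of consecutive letters) $v$ with $\dim D(v)\le n-j$.

This is trivial for $j=0$. Suppose that it holds for some $j<n$ and fails for a word of length $\ell_{j+1}$. Cut this word into $q^{\ell_j}+1$ blocks of length $\ell_j$. Two blocks coincide, and they contain a factor $v$ with $\dim D(v)=n-j$. So the word has a factor $v'v$ that begins with $v$, where $v'$ is nonempty. Then $T_{v'}D(v)=D(v'v)\subseteq D(v)$, with equality because $\dim D(v'v)\ge n-j$. Iterating gives $\{0\}\ne D(v)\subseteq D_\infty$, a contradiction.

Every word of length $\ell_n$ thus has the form $uvu'$ with $D(v)=\{0\}$. Hence $D(uvu')\subseteq T_u\{0\}\subseteq D_\infty=\{0\}$.
\end{proof}

\section{Finitely Supported Noise and Related Horizon Theorems}\label{sec:hor}

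From now on, $|W|=s<\infty$. We first bound the length of the chain $(Z_t)$, and then construct families whose chains reach the same level of the hierarchy.

\subsection{An Upper Bound for the Horizon}

\begin{theorem}\label{thm:upper}
Let $|W|=s<\infty$ and $d=\max\{3,n-1\}$. Then $Z_t=Z_\infty$ for some $t\le A_d((s+2)(q+1))$. In particular, if $\Sigma$ is $\K^\infty$-exactly observable under predictable schedules, then $N_\mu(\Sigma)\le A_d((s+2)(q+1))$.
\end{theorem}

\begin{proof}
The chain is constant from the first $t$ with $Z_{t+1}=Z_t$. We may therefore assume $Z_1\ne\R^n$. Call the maximal subspaces contained in $Z_t$ its \emph{components}. A real subspace covered by finitely many subspaces lies in one of them, so there are finitely many components. Let $\nu_t$ be the number of nonzero components, and put $X_t=t+\nu_t$. Then $X_1\le q+1$.

Consider a strict step $Z_{t+1}\subsetneq Z_t$ with $t\ge1$. Define its \emph{rank} $j\in\{1,\dots,n-1\}$ as the largest dimension of a component of $Z_t$ that is not contained in $Z_{t+1}$. Each component of $Z_{t+1}$ is either a component of $Z_t$ or a proper subspace of a lost one. So the step removes a component of dimension $j$ and creates components only in dimensions below $j$. In particular, a step of rank $1$ does not increase $X_t$.

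Put $C=s+2\ge4$. For any strict step and any $x\ge\max\{X_t,q+1\}$, Lemma~\ref{lem:Z}(i) gives
\begin{equation}\label{eq:step}
X_{t+1}\le t+1+q\nu_t^s\le x+x^{s+1}\le x^C.
\end{equation}
Define $\Phi_1(x)=x^C$ and $\Phi_{j+1}(x)=\Phi_j^{\,x}(x)$.

\emph{Claim.} Suppose that consecutive strict steps lead from $t\ge1$ to $t'$, and that all except possibly the last have rank at most $j$. Then $X_{t'}\le\Phi_j(x)$ for every integer $x\ge\max\{X_t,q+1\}$.

For $j=1$ this follows from (\ref{eq:step}). Let $j\ge2$. Before the last step no component of dimension $j$ is created, so at most $\nu_t\le x-1$ of those steps have rank $j$. Cutting after each of them gives at most $x$ pieces. The case $j-1$ applies to each piece in turn, and the claim follows.

Since $t'\le X_{t'}$, the chain is constant from some time $t'\le\Phi_d(q+1)$. It remains to show that
\begin{equation}\label{eq:PhiA}
C\Phi_j(x)\le A_j(Cx)\qquad(j\ge3,\ x\ge2).
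\end{equation}
We have $\Phi_2(x)=x^{C^x}$, so
\[
\log_2\bigl(C\Phi_2(x)\bigr)\le C^x(1+\log_2x)\le(2C)^x\le2^{Cx}.
\]
Thus $C\Phi_2(x)\le A_2^{\,2}(Cx)$. By (\ref{eq:A}), $Cx\le2^{(C-2)x}\le A_j^{(C-2)x}(1)$ for every $j$. Therefore
\[
C\Phi_3(x)\le A_2^{\,2x}(Cx)\le A_2^{\,Cx}(1)=A_3(Cx).
\]
If (\ref{eq:PhiA}) holds for $j$, then in the same way $C\Phi_{j+1}(x)\le A_j^{\,x}(Cx)\le A_j^{\,Cx}(1)=A_{j+1}(Cx)$. This proves (\ref{eq:PhiA}). The last assertion follows from Lemma~\ref{lem:crit}.
\end{proof}

\subsection{Register Games and Their Realization}

\begin{definition}
A \emph{game with $r$ registers} is a finite directed multigraph whose vertices, called \emph{locations}, belong either to the Scheduler or to Nature. Each edge $e$ carries an affine map $f_e$ of $\mathbb D^r$ with dyadic coefficients. An edge leaving a location of the Scheduler may also carry a \emph{guard} $v_i=0$. Each location of Nature has exactly two outgoing edges, both unguarded.

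A \emph{position} is a pair $(p,v)$ of a location and a vector $v\in\mathbb D^r$. Play starts at $(p_0,0)$ for a given location $p_0$. In a move, the owner of $p$ selects an edge $e:p\to p'$ whose guard, if any, holds at $v$. The new position is $(p',f_e(v))$. Play ends when no such edge exists. The Scheduler \emph{survives} if he has a strategy under which play never ends.
\end{definition}

\begin{lemma}\label{lem:real}
Let $|W|=s<\infty$, and let a game have $r\ge2$ registers and $K$ edges. There is a family with $n=r+2$ states, scalar output and at most $(s-1)(3K+1)$ modes such that:

(i) $D_n=\{0\}$;

(ii) if the Scheduler can ensure that play lasts at least $L$ moves, then $Z_L\ne\{0\}$;

(iii) $Z_\infty\ne\{0\}$ iff the Scheduler survives.

\noindent For fixed $W\subset\mathbb Q$, the family is rational and computable from the game in polynomial time.
\end{lemma}

\begin{proof}
\emph{Step 1: the form of the modes.} Fix distinct $w',w''\in W$ and put $\lambda=(w-w')/(w''-w')$. As $w$ ranges over $W$, $\lambda$ ranges over a set $\Lambda$ of $s$ numbers containing $0$ and $1$.

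Write the state as $x=(\xi,\eta)\in\R^{n-1}\times\R$. Each $\xi$ equals $(P(0),\dots,P(n-2))$ for a unique polynomial $P$ of degree at most $n-2$. Define the invertible matrix $U$ by
\[
U\xi=(P(1),\dots,P(n-1)).
\]
Every mode will have the form
\begin{equation}\label{eq:mode}
\begin{aligned}
y&=\eta-\alpha\xi_1,\\
\xi^+&=(1-\lambda)U\xi+\lambda B\xi,\\
\eta^+&=\bigl((1-\lambda)\beta_0+\lambda\beta_1\bigr)\xi_2+\gamma(\xi).
\end{aligned}
\end{equation}
Here $\alpha,\beta_0,\beta_1$ are numbers with $\beta_0\ne\beta_1$, the matrix $B$ satisfies $(B\xi)_1=\xi_2$, and $\gamma$ is a linear functional with $\gamma(\one)=0$. The update is affine in $w$, as (\ref{eq:sys}) requires, and $\xi_1^+=\xi_2$ for every $\lambda$.

If $\xi_1\ne0$, call $\eta/\xi_1$ the \emph{ratio} of the state. The output then vanishes exactly for those modes whose $\alpha$ equals the ratio. As in Example~\ref{ex:coin}, the noise can thus dictate which modes keep the output at zero.

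\emph{Step 2: the list of modes.} Encode the registers by
\[
z(v)=(1,\,1+3v_1,\dots,1+3v_r)\in\R^{n-1}.
\]
For $v\in\mathbb D^r$ no coordinate of $z(v)$ vanishes, and $z(0)=\one$. Let $\hat f_e$ be the matrix with $\hat f_ez(v)=z(f_e(v))$. It preserves the first coordinate. Let $S$ be the permutation matrix given by $Sz=(z_3,z_1,z_2,z_4,\dots,z_{n-1})$.

Assign distinct numbers from $\{M,M^2,\dots\}$, called \emph{active labels}, as follows: one label $[p]$ to each location, and two labels $[e,1]$, $[e,2]$ to each edge. If $e$ has the guard $v_i=0$, define $\gamma_e$ by $\gamma_e(Sz)=\theta(z_{i+1}-z_1)$. If $e$ is unguarded, put $\gamma_e=0$. The integers $M$ and $\theta$ are chosen below. The modes are:
\[
\begin{array}{l|ccccc}
\text{one mode for each}&\alpha&\beta_0&\beta_1&B&\gamma\\ \hline
\text{edge $e$ leaving a location $p$ of the Scheduler}&[p]&0&[e,1]&U&0\\
\text{location $p$ of Nature, with edges $e,e'$}&[p]&[e,1]&[e',1]&U&0\\
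\text{edge $e$}&[e,1]&0&[e,2]&SU^{-1}&0\\
\text{edge $e$, with target $p'$}&[e,2]&0&[p']&\hat f_eS^{-1}&\gamma_e\\
\text{idle label $\alpha$}&\alpha&0&[p_0]&\xi\mapsto\xi_2\one&0
\end{array}
\]
The \emph{idle labels} are $0$ and the numbers $(1-\lambda)\beta_0+\lambda\beta_1$, where $\lambda\in\Lambda\setminus\{0,1\}$ and $(\beta_0,\beta_1)$ is one of the at most $3K+1$ pairs in the table. This gives at most $(s-1)(3K+1)$ modes. The condition $(B\xi)_1=\xi_2$ holds in the third row because $(Sz)_1=z_3=(Uz)_2$, and in the fourth because $(\hat f_ez)_1=z_1=(Sz)_2$. It is clear in the other rows.

Choose $M\ge2$, depending only on $\Lambda$, so that no idle label is active. To see that this is possible, suppose $(1-\lambda)\beta_0+\lambda\beta_1-\beta=0$ with $\beta$ active and $\lambda\ne0,1$. Then $\beta_0,\beta_1,\beta$ are distinct, and the largest is at least $M$ times each of the others. All three coefficients are nonzero, so the equation fails for large $M$.

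Let $\theta$ be an odd integer exceeding the absolute value of the reduced numerator of every rational difference of two labels. Then no nonzero element of $\theta\mathbb D$ is a difference of labels. The assertion about computability is now clear.

The \emph{code} of a position $(p,v)$ is the state $(z(v),[p])$. Let $x^\circ=(\one,[p_0])$ be the code of the initial position. Call a state \emph{idle} if $\eta=\alpha\xi_1$ for an idle label $\alpha$. With $z=z(v)$, a move along $e:p\to p'$ corresponds to three steps with zero output:
\begin{equation}\label{eq:chain}
(z,[p])\ \to\ (Uz,[e,1]z_2)\ \to\ (Sz,[e,2]z_3)\ \to\ \bigl(z(f_e(v)),\,[p']+\delta\bigr).
\end{equation}
Here $\delta=3\theta v_i$ if $e$ has the guard $v_i=0$, and $\delta=0$ otherwise. At a location of Nature, the values $\lambda=0$ and $\lambda=1$ in the first step lead into the chains of her two edges. All other arrows in (\ref{eq:chain}) use $\lambda=1$. If $\delta=0$, every remaining successor in these steps is idle.

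\emph{Step 3: proof of (i).} If $x\in D_2$, then for some pair of modes the second output vanishes identically in $\lambda$. By (\ref{eq:mode}), the coefficient of $\lambda$ in that output is $(\beta_1-\beta_0)\xi_2$. Hence $\xi_2=0$.

Now let $x\in D(u)$ with $u$ of length $n$, and follow $u$ with $\lambda=0$. For $k\le n-2$, the state after $k$ steps lies in $D_2$ and has first part $U^k\xi$. So $P(1)=\dots=P(n-1)=0$, which gives $\xi=0$. The first output then gives $\eta=0$.

\emph{Step 4: proof of (ii).} Let $Y_t$ be the set of positions from which the Scheduler can ensure $t$ further moves, so that $(p_0,0)\in Y_L$. We show by induction on $t\le L$ that $Z_t$ contains all idle states and all codes of positions in $Y_t$. This is trivial for $t=0$. Assume it for $t-1$.

An idle state has zero output under the mode of its idle label. Each successor is idle or a multiple of $x^\circ$, and hence lies in $Z_{t-1}$. So idle states lie in $Z_t$.

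For a position in $Y_t$, consider the edge selected by the Scheduler, or each of Nature's two edges. It has $\delta=0$ and leads into $Y_{t-1}$, so the last state of (\ref{eq:chain}) lies in $Z_{t-1}$. Going backwards, and using $Z_t\subseteq Z_{t-1}$, the three preceding states lie in $Z_t$. This completes the induction, and $x^\circ\in Z_L$.

\emph{Step 5: proof of (iii).} If the Scheduler survives, Step 4 gives $x^\circ\in Z_\infty$.

Conversely, let $0\ne(\xi,\eta)\in Z_\infty$. Since some output vanishes, $\xi\ne0$. By Lemma~\ref{lem:Z}(iii), we can repeatedly apply a witness with $\lambda=0$ and remain in $Z_\infty$. Whichever modes are used, the first part of the state after $k$ steps is
\[
U^k\xi=(P(k),\dots,P(k+n-2)),\qquad P\ne0.
\]
For large $k$ we have $P(k)\ne0$, so the state has a ratio. This ratio is a label, because some output vanishes. The next ratio is
\[
\beta_0+\gamma(U^k\xi)/P(k+1).
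\]
Now $U^k\xi/P(k+1)\to\one$ and $\gamma(\one)=0$. There are finitely many modes and labels, so for large $k$ the next ratio equals $\beta_0$. By the table, the ratio is $0$ after at most two further steps. The only possible witness is then the mode of the idle label $0$. Its successor for $\lambda=1$ is a nonzero multiple of $x^\circ$. Thus $x^\circ\in Z_\infty$.

Finally, suppose that the code of $(p,v)$ lies in $Z_\infty$. Its witness has $\alpha=[p]$. This witness determines an edge if $p$ belongs to the Scheduler, and covers both edges if $p$ belongs to Nature. Since $z_2,z_3\ne0$, the next two witnesses in (\ref{eq:chain}) are forced. So the last state of (\ref{eq:chain}) lies in $Z_\infty$, and its ratio $[p']+\delta$ is a label. The choice of $\theta$ gives $\delta=0$. The edge is therefore legal and leads to a position whose code lies in $Z_\infty$. The Scheduler survives by staying among these positions.
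\end{proof}

\subsection{A Matching Lower Bound}

Fix $r\ge2$ and $J\ge1$. The \emph{range game} $\mathcal G(r,J)$ uses the registers $c,m_1,\dots,m_{r-1}$. A further counter $m_r\in\{0,\dots,J\}$ is stored in the location. The game is played in rounds.

At the start of a round, the Scheduler may take an exit edge guarded by $c=0$. It leads to a location of his with an unguarded loop. If $m_r=J$, he has no other edge. If $m_r<J$, he may instead pass, and Nature selects one of the following operations.
\begin{itemize}
\item Operation $0$: the Scheduler chooses $b\in\{0,1\}$. Then $c:=(c-b)/2$, and $m_1$ increases by one.
\item Operation $i$, for $1\le i<r$: first $c:=m_i$. Then $m_1,\dots,m_i$ are set to zero, and $m_{i+1}$ increases by one.
\end{itemize}
Nature's selection uses $r-1$ binary locations, so there are $(2r+2)J+2$ edges in all.

\begin{lemma}\label{lem:range}
Let $\mathcal G(r,J)$ be entered with $m_1=\dots=m_r=0$ and with $c=c_0$, an integer at least $-1$. The Scheduler survives iff $0\le c_0<A_{r+1}(J)$.
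\end{lemma}

\begin{proof}
For $1\le i\le r$, an \emph{$i$-phase} is a possibly empty sequence of consecutive rounds that begins with $m_1=\dots=m_i=0$, uses only operations $0,\dots,i-1$, and has $c\ne0$ at the start of each round and at its end.

Suppose first that $0\le c_0<A_{r+1}(J)$. The Scheduler exits as soon as possible and otherwise chooses $b\equiv c\pmod2$. Then $c$ remains a nonnegative integer. We claim that an $i$-phase beginning with $c=c'$ and ending with $m_i=m$ satisfies
\begin{equation}\label{eq:phase}
c'\ge A_{i+1}(m).
\end{equation}
For $i=1$, the final value $\lfloor c'/2^m\rfloor$ is at least one, which gives (\ref{eq:phase}). An $(i+1)$-phase ending with $m_{i+1}=m$ uses operation $i$ exactly $m$ times. Put $c'_0=c'$, and let $c'_j$ be the value of $c$ after the $j$th use. That use is preceded by an $i$-phase beginning with $c=c'_{j-1}$ and ending with $m_i=c'_j$. Hence $c'_{j-1}\ge A_{i+1}(c'_j)$. Since $c'_m\ge1$, we obtain $c'\ge A_{i+1}^{\,m}(1)=A_{i+2}(m)$, and the claim follows. A play that ends would be an $r$-phase ending with $m_r=J$, which (\ref{eq:phase}) excludes.

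For the converse, we show that Nature can force an $i$-phase ending with $m_i=m$ whenever it begins with $c'=-1$ or $c'\ge A_{i+1}(m)$. Here we assume $m_r<J$ if $i<r$, and $m\le J$ if $i=r$, so that the rounds are available.

For $i=1$, she uses operation $0$ exactly $m$ times. If $c=0$ after $j\le m$ uses, then $c'=\sum_{l<j}b_l2^l\in[0,2^m)$, which is excluded. For the step from $i$ to $i+1$, put $c'_j=A_{i+1}^{\,m-j}(1)$ for $1\le j\le m$. For each $j$ in turn, she forces an $i$-phase ending with $m_i=c'_j$ and then uses operation $i$. This completes the induction. Taking $i=r$ and $m=J$, she reaches $m_r=J$ with $c\ne0$, and play ends.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $|W|=s<\infty$, $n\ge4$ and $J\ge1$. There is a family $\Sigma$ with $n$ states, scalar output and at most $8snJ$ modes such that
\[
A_{n-1}(J)\le N_\mu(\Sigma)<\infty.
\]
This family is $\K^{n-1}$-exactly observable under deterministic schedules. If $\mu$ is replaced by a law with infinite support, it is also so under predictable schedules.
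\end{theorem}

\begin{proof}
Put $r=n-2$. Add to $\mathcal G(r,J)$ an initial location of Nature with two edges. One is a loop that increases $c$ by one, and the other enters $\mathcal G(r,J)$. By Lemma~\ref{lem:range}, Nature can end the play by entering with $c=A_{n-1}(J)$, while the Scheduler survives if she enters earlier. So he does not survive the whole game, but he can ensure $A_{n-1}(J)$ moves.

The game has $K=(2n-2)J+4$ edges, and $(s-1)(3K+1)\le8snJ$. Lemma~\ref{lem:real} gives a family with
\[
D_n=\{0\},\qquad Z_{A_{n-1}(J)}\ne\{0\},\qquad Z_\infty=\{0\}.
\]
Now apply Lemma~\ref{lem:crit}, Proposition~\ref{prop:inf} and Theorem~\ref{thm:upper}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove (\ref{eq:main}).

\section{Complexity of Testing Exact Observability}\label{sec:cx}

We use the classes of \cite[Section~2.3 and Theorem~4.1]{Sch}. For $d\ge3$, let $\mathscr F_{<d}$ denote the functions of level below $d$ in the extended Grzegorczyk hierarchy. For $d=3$ these are the elementary functions. The class $\mathbf F_d$ consists of the problems decidable in time $A_d(g(\ell))$ on inputs of length $\ell$, for some $g\in\mathscr F_{<d}$. Completeness refers to many-one reductions in $\mathscr F_{<d}$, and $\mathbf F_3$ is also called \textsc{Tower}. The class \textsc{Ack} is defined by time bounds $A_{g(\ell)}(g(\ell))$ with $g$ primitive recursive, and uses primitive recursive reductions.

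We also use the classical simulation of Turing machines by counter machines \cite{Min,FMR}. For a fixed deterministic Turing machine there is an integer $C$ with the following property. From an input $u$ one can construct, in polynomial time, a deterministic two-counter machine that starts with zero counters and halts iff $u$ is accepted. If the Turing machine stops within $T\ge\max\{1,|u|\}$ steps, the counters always stay below $2^{2^{CT}}$. The instructions are increments, conditional decrements that branch on zero, and halt.

\begin{theorem}\label{thm:complete}
Fix a noise law with finite support $W\subset\mathbb Q$. Consider the problem of deciding whether a rational family is $\K^\infty$-exactly observable under predictable schedules.

(i) For each fixed $n\ge4$, the problem is $\mathbf F_{n-1}$-complete.

(ii) If $n$ is part of the input, it is \textsc{Ack}-complete.

\noindent Both hardness statements hold for scalar-output families that are $\K^{n-1}$-exactly observable under deterministic schedules.
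\end{theorem}

\begin{proof}
\emph{Membership.} Use Lemma~\ref{lem:Z}(i) to compute lists of subspaces representing $Z_1,Z_2,\dots$. Stop when two consecutive unions coincide, which can be tested by pairwise inclusions of subspaces. Then test whether the union is $\{0\}$. The $t$th list has at most $q^{s^t}$ members, so $t$ stages take time elementary in $t$ and the input length $\ell$. By Theorem~\ref{thm:upper} and (\ref{eq:A}), the total time is at most $A_{\max\{3,n-1\}}(O(\ell))$.

\emph{Hardness.} Let $d=n-1\ge3$, and let a language be decided in time $T=A_d(g(|u|))$ with $g\in\mathscr F_{<d}$. We may assume $g(\ell)\ge\ell+3$. Given $u$, construct the two-counter machine above and put $J=g(|u|)+C+2$. By (\ref{eq:A}), its counters stay below $A_d(J)$.

We build a game with $r=n-2$ registers, the first two of which hold the counters. Each instruction becomes a location of the Scheduler. An increment has one edge, and halt has none. A conditional decrement of $v_i$ has two edges:
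\begin{itemize}
\item an edge guarded by $v_i=0$, leading to the instruction for the zero case;
\item an unguarded edge with $v_i:=v_i-1$, leading to a location of Nature.
\end{itemize}
At that location Nature either continues to the instruction for the nonzero case, or \emph{challenges}. A challenge enters $\mathcal G(r,J)$ with $c:=v_i$ and all $m_j:=0$. Play never returns from a challenge, so the range game can reuse the same registers.

If the machine does not halt, the Scheduler follows its run. Every challenge then has $0\le c<A_d(J)$, and he survives by Lemma~\ref{lem:range}. If the machine halts, Nature continues as long as he follows the run, which ends at halt. His only possible deviation is to decrement a zero counter. She then challenges with $c=-1$ and ends the play by Lemma~\ref{lem:range}.

By Lemmas~\ref{lem:real} and~\ref{lem:crit}, the resulting family is $\K^\infty$-exactly observable under predictable schedules iff $u$ is accepted. It has scalar output and satisfies $D_n=\{0\}$. Once $J$ is known, it is constructed in time polynomial in $|u|$, $n$ and $J$. The reduction thus lies in $\mathscr F_{<d}$, which proves (i).

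For (ii), let $g$ be primitive recursive and use the same construction with $d=g(|u|)$.
\end{proof}

If the dimension may grow and vector outputs are allowed, two modes suffice.

\begin{corollary}
Let $|W|=s<\infty$. For each $n\ge4$ there is a two-mode family with at most $16sn^3$ states whose horizon is finite and at least $A_{n-1}(n)$. If $W\subset\mathbb Q$, Theorem~\ref{thm:complete}(ii) remains true for two-mode families with vector outputs.
\end{corollary}

\begin{proof}
Given a family with $n$ states and $q$ modes, take a state made of $2q$ blocks $x^{(1)},\dots,x^{(q)}$, $\bar x^{(1)},\dots,\bar x^{(q)}$ in $\R^n$. Define two modes, padding their outputs with zeros to a common size.
\begin{itemize}
\item \emph{Shift} outputs $x^{(q)}$ and $\bar x^{(q)}$. In both groups it moves block $i$ to place $i+1$ for $i<q$, and clears the first block.
\item \emph{Fire} outputs all $H_ix^{(i)}$ and $\bar x^{(1)},\dots,\bar x^{(q-1)}$. It simultaneously sets $\bar x^{(i)}:=(F_i+wG_i)x^{(i)}$ for all $i$, $x^{(1)}:=\bar x^{(q)}$, and $x^{(i)}:=0$ for $i>1$.
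\end{itemize}
Denote the sets of the new family by $Z'_t$. Mode $i$ is simulated on the block $x^{(1)}$ by $i-1$ shifts, a fire, $q-i$ shifts and a fire. Hence $x\in Z_t$ implies $(x,0,\dots,0)\in Z'_t$.

Conversely, let $Y$ be the set of all blocks of states in $Z'_\infty$, and follow witnesses from such a state. A nonzero block cannot be shifted out of place $q$. So a nonzero barred block reaches place $q$ and then becomes unbarred. A nonzero unbarred block $x$ is fired from some place $i$, and then $H_ix=0$ and $(F_i+wG_i)x\in Y$ for all $w\in W$. Thus $Y\subseteq\Psi(Y)$, and $Y\subseteq Z_\infty$ by Lemma~\ref{lem:Z}(iii).

It follows that $Z'_\infty=\{0\}$ iff $Z_\infty=\{0\}$, and that the horizon does not decrease. Apply this to Theorem~\ref{thm:lower} with $J=n$, and to Theorem~\ref{thm:complete}(ii).
\end{proof}

\section{Additional Comments}\label{sec:com}

The noise has finite support throughout this section.

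\begin{itemize}
\item[(i)] Four is the least dimension with a nonelementary horizon. For $n\le3$, the proof of Theorem~\ref{thm:upper} gives the doubly exponential bound $\Phi_2(q+1)$. We have not determined the exact growth for $n=3$.

\item[(ii)] The lower bounds extend to exact detectability. Following \cite{ZZC}, $\K^N$-exact detectability asks that every $k^N$-unobservable state decay exponentially in mean square. In Lemma~\ref{lem:real}, multiply all $F_a$ and $G_a$ by an integer $\rho$ with $\rho^2\mu(\{w'\})>1$. This leaves every $Z_t$ unchanged. A nonzero unobservable state $x_k=(\xi,\eta)$ has $E\|\xi\|^2>0$. Under every predictable schedule,
\[
E\|x_{k+j}\|^2\ge\bigl(\rho^2\mu(\{w'\})\bigr)^jE\|U^j\xi\|^2\longrightarrow\infty,
\]
because $\|U^{-j}\|$ grows polynomially. For these families, $\K^N$-exact detectability and observability coincide for every $N\le\infty$.

\item[(iii)] A finite horizon $N$ also gives uniform observability in the sense of \cite{ZZC}, with one constant for all predictable schedules. Given the past, a schedule on $N+1$ steps is one of finitely many decision trees, and each tree has a positive definite Gramian. Theorem~\ref{thm:lower} shows how long the window of such an estimate may have to be.
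\end{itemize}

\section{Conclusion}\label{sec:con}

For a finite set of modes, $\K^\infty$-exact observability under all predictable schedules implies $\K^N$-exact observability for a finite $N$, but the mean and variance of the noise do not determine $N$. With infinite support, the horizon is that of deterministic schedules and is elementary in fixed dimension. With finite support and $n\ge4$ states, the worst horizon lies exactly at level $n-1$ of the Ackermann hierarchy. For finite rational support, the decision problem is complete for the same level.

\end{document}
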